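\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{A sharp lower bound for Markovian queues with Poisson control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a stable Markovian single-server queue whose speed is reset, at Poisson
instants, to a nondecreasing function of the observed queue length.
N\'u\~nez-Queija, Prabhu and Resing showed that if the speed equals the
observation, the mean queue length exceeds its value under continuous control.
We determine how far this lower bound extends. For concave speed profiles the
comparison holds in increasing convex order. For general nondecreasing profiles
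it fails, since outdated observations can shorten the queue. We prove that the
mean queue length is nevertheless at least half of its value under continuous
control. The constant $1/2$ is best possible for every choice of arrival,
service and control rates. In particular, there are two-speed profiles for which
more frequent monitoring almost doubles the mean queue length.
\end{abstract}

\maketitle

\section{Introduction}

A server whose speed follows the queue length has to measure that length. If it
does so only now and then, the speed in force was chosen for a state that the
queue may since have left, and one expects the queue to be longer as a result.
N\'u\~nez-Queija, Prabhu and Resing \cite{NPR} study a model in which this can be
made precise. Customers arrive at rate $\lambda$ with mean service requirement
$1/\mu$, measurements occur at Poisson instants of rate $\nu$, and a measurement
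$r$ sets the speed to $s_r$ until the next one. For $s_r=r$ they prove that the
mean queue length exceeds $\lambda/\mu$, its value under continuous control
\cite[Corollary 3]{NPR}. For $s_r=\min(r,2)$ they observe numerically that the
mean decreases with $\nu$. They propose to weigh this decrease against the cost
of monitoring, and note that their finite-speed analysis extends to arbitrary
increasing speed profiles.

In this paper we ask what remains of the lower bound for such profiles. It turns
out that a factor two has to be given up, and no more.

\subsection{Contributions}
Throughout, the profile $(s_r)$ is nondecreasing and $\mu s_r>\lambda$ for some
$r$. Let $Q$ be the stationary queue length under Poisson control. Let $X$ be the
stationary queue length when the same profile is applied continuously.

If $0,s_1,s_2,\dots$ is concave, then $\E[f(Q)]\ge\E[f(X)]$ for every
nondecreasing convex $f$ (Section~\ref{sec:concave}). This covers both profiles
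of \cite{NPR} and the concave power laws used in speed scaling \cite{ALW,BPS}.

Our main result (Section~\ref{sec:main}) needs no concavity. For all
$\lambda,\mu,\nu>0$,
\[
\E[Q]\ \ge\ \tfrac12\,\E[X].
\]
In Section~\ref{sec:two} we show that, for any given $\lambda,\mu,\nu$, the ratio
$\E[Q]/\E[X]$ comes arbitrarily close to $1/2$ for profiles with two speeds. For
these profiles the mean queue length is not decreasing in $\nu$.

The example is easy to describe. Let the speed be zero below a level $k$ and very
high from $k$ on. Continuous control keeps the queue near $k-1$. Under Poisson
control the high speed stays in force long enough to empty the queue, which
therefore follows a sawtooth of average height about $k/2$. The work lies in
showing that no profile does better. No explicit stationary distribution is
known even for $s_r=r$, so we argue by comparison. We split off a boundary layer,
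formed when an outdated high speed holds the queue near zero. What remains
dominates the stationary-excess law of $X$ in likelihood ratio order, and that
law has mean at least $\E[X]/2$. We then show that the variance of $X$ and the
overshoots caused by outdated low speeds together pay for the boundary layer.

\subsection{Related work}
The closest work is \cite{NPR}. From it we take the model, the conditional
distribution in Proposition~\ref{prop:kernel}, and the two balance identities in
Proposition~\ref{prop:stat}. Queues that switch between two speeds at Poisson
instants were analysed by Bekker, Boxma and Resing \cite{BBR}. Adan and D'Auria
\cite{AD} computed their sojourn time distribution under both continuous and
Poisson inspection. Our example belongs to this family. These papers give exact
formulas for particular profiles, and we know of no earlier lower bound that is
uniform over profiles.

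Recent work on infrequent control concerns optimized policies. Zhong and Ouyang
\cite{ZO} find the leading-order loss from holding actions fixed over short
intervals in finite-state jump processes. Talpur and Sarhangian \cite{TS} show
that the optimal cost of a multiclass scheduling problem need not be monotone in
the review period. In those settings continuous control is the best case by
construction. Here the feedback rule is fixed, so the direction of the comparison
is itself in question.

The proof in Section~\ref{sec:concave} combines the equal marginals found in
\cite{NPR} with the familiar fact that birth--death processes with concave death
rates propagate convexity (cf.\ \cite{SS}). We include a direct proof of the form
we need. Proposition~\ref{prop:dec} uses Khintchine's classical representation of
a decreasing distribution as a mixture of uniform ones.

\section{Poisson controller with a general speed profile}
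\label{sec:model}

Arrivals are Poisson with rate $\lambda$, service requirements are exponential
with mean $1/\mu$, and control instants form an independent Poisson process of
rate $\nu$. A \emph{speed profile} is a sequence of real numbers
$0\le s_0\le s_1\le\cdots$ with $\mu s_r>\lambda$ for some $r$. Let $Q(t)$ be the
number of customers and $R(t)$ the number seen at the last control instant. The
process $(Q(t),R(t))$ has transitions
\[
(n,r)\to\begin{cases}
(n+1,r)&\text{with rate }\lambda;\\
(n-1,r)&\text{with rate }\mu s_r,\text{ if }n\ge1;\\
(n,n)&\text{with rate }\nu.
\end{cases}
\]
We take $1/\lambda$ as the unit of time and write
\[
x_r=\mu s_r/\lambda,\qquad v_r=x_r-1,\qquad L=\lambda/\nu .
\]
We also write $y_+=\max(y,0)$ and $\nabla f(n)=f(n)-f(n+1)$, and use $0^0=1$.

Under continuous control the queue is a birth--death process with death rates
$x_n$. Let $X$ have its stationary law, and put
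\[
\pi_n=\PP(X=n),\qquad T_n=\PP(X\ge n),\qquad m=\E[X].
\]
Then $\pi_{n-1}=x_n\pi_n$ for $n\ge1$. The tail $T_n$ is positive and decays at
least geometrically. Since the profile is nondecreasing,
\begin{equation}\label{eq:vT}
v_rT_r\le\sum_{k\ge r}v_k\pi_k=\pi_{r-1},\qquad r\ge1 .
\end{equation}

\subsection{The conditional distribution}
Let $p_r$ be the law of the next observation, given that the present one is $r$.
It is the law of an $M/M/1$ queue with service rate $x_r$, started at $r$, after
an exponential time with mean $L$. Its balance equations can be written as
\begin{equation}\label{eq:res}
x_r\nabla p_r(n)-\nabla p_r(n-1)=\frac{\1_{\{n=r\}}-p_r(n)}{L},\qquad n\ge1 .
\end{equation}

\begin{proposition}[{\cite[Proposition 2 and Remark 2]{NPR}}]\label{prop:kernel}
Let $\beta_r<1<1/\alpha_r$ be the roots of $z^2-(1+x_r+1/L)z+x_r$. Then $p_r$ is
the law of
\[
(r-A_r)_++B_r,
\]
where $A_r,B_r$ are independent, $\PP(A_r\ge j)=\beta_r^j$ and
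$\PP(B_r\ge j)=\alpha_r^j$ for $j\ge0$.
\end{proposition}

In \cite{NPR} this is stated for $r\ge1$ and service rate $r\mu$. As $\mu$ is
arbitrary there, it covers every $x_r>0$. The cases $r=0$ and $x_r=0$ follow at
once from the balance equations. The quadratic gives
\begin{equation}\label{eq:roots}
\beta_r=x_r\alpha_r,\qquad
\E[B_r]=\frac{\alpha_r}{1-\alpha_r}=L(1-\beta_r),\qquad
\E[A_r]-\E[B_r]=v_rL .
\end{equation}
Hence $\beta_r$ increases and $\alpha_r$ decreases with $x_r$. When $x_r=1$ they
have a common value $\theta\in(0,1)$, determined by $L=\theta/(1-\theta)^2$.

\begin{proposition}\label{prop:stat}
The process has a unique stationary distribution. If $(Q,R)$ has this
distribution, then $Q$ and $R$ have a common law $\gamma$ with finite mean, and
\begin{equation}\label{eq:stat}
\PP(Q=n,R=r)=\gamma_rp_r(n),\qquad
\gamma_{n-1}=\E[x_R;\,Q=n]\quad(n\ge1).
\end{equation}
\end{proposition}

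\begin{proof}
The observations form an irreducible Markov chain with kernel $p_r(n)$. Choose
$r_0$ with $x_{r_0}>1$. By \eqref{eq:roots} there is an $M\ge r_0$ such that
$\xi=B_{r_0}-\min(A_{r_0},M)$ has negative mean. For $r\ge M$ the law $p_r$ is
stochastically smaller than that of $r+\xi$. Foster's criterion with the function
$r^2$ gives a stationary law $\gamma$ with finite mean. The expected time spent
at level $n$ between an observation $r$ and the next one is $Lp_r(n)$. This gives
the first identity, and both marginals equal $\gamma$. The second identity
equates the rates of up- and downcrossings, as in \cite[Corollary 2]{NPR}.
\end{proof}

\section{Poisson controller with a concave speed profile}
\label{sec:concave}

\begin{proposition}\label{prop:concave}
Suppose that the sequence $0,s_1,s_2,\dots$ is concave. Then, for every $\nu>0$
and every nondecreasing convex function $f$,
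\[
\E[f(Q)]\ge\E[f(X)].
\]
\end{proposition}

\begin{proof}
It suffices to take $f(n)=(n-k)_+$ with $k\ge0$. Concavity gives $x_1>0$, so all
$\pi_n$ are positive. Put $c=\E[f(X)]$, $g(0)=0$ and
\[
g(n)=\frac1{\pi_{n-1}}\sum_{j\ge n}\pi_j\,(f(j)-c),\qquad n\ge1 .
\]
Then $g\ge0$, $g(n)=O(n)$, and
\begin{equation}\label{eq:poisson}
x_ng(n)-g(n+1)=f(n)-c,\qquad n\ge0 .
\end{equation}

We first show that $g$ is nondecreasing. The value of $x_0$ plays no role in
\eqref{eq:poisson}, and in this paragraph we take it to be $0$. With
$\Delta(n)=g(n+1)-g(n)$, differencing \eqref{eq:poisson} gives
\[
\Delta(n+1)=x_n\Delta(n)+\eta(n),\qquad
\eta(n)=(x_{n+1}-x_n)g(n+1)-\bigl(f(n+1)-f(n)\bigr).
\]
Suppose that $n$ is the first index with $\Delta(n)<0$. Then $n\ge1$ and
$\eta(n-1)<0$. Whenever $\Delta(j)<0$, concavity of $x$ and convexity of $f$ give
$\eta(j)\le\eta(j-1)$. By induction, $\Delta(j+1)\le\eta(n-1)<0$ for all $j\ge n$.
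This contradicts $g\ge0$.

Since $Q$ and $R$ have the same law and both $x$ and $g$ are nonnegative and
nondecreasing, the rearrangement inequality gives $\E[x_Rg(Q)]\le\E[x_Qg(Q)]$.
By \eqref{eq:stat} and \eqref{eq:poisson},
\[
\E[g(Q+1)]=\E[x_Rg(Q)]\le\E[x_Qg(Q)]=\E[g(Q+1)]+\E[f(Q)]-c .
\]
The left side is finite, and the result follows.
\end{proof}

\begin{corollary}
For $s_r=r$, the queue length $Q$ dominates a Poisson variable with mean
$\lambda/\mu$ in increasing convex order. For $s_r=\min(r,\bar s)$, with $\bar s$
an integer larger than $\lambda/\mu$, it dominates the stationary $M/M/\bar s$
queue length in the same order.
\end{corollary}

\section{Poisson controller with a nondecreasing speed profile}
\label{sec:main}

\begin{theorem}\label{thm:main}
For all $\lambda,\mu,\nu>0$ and every nondecreasing speed profile with
$\mu s_r>\lambda$ for some $r$,
\[
\E[Q]\ge\tfrac12\,\E[X].
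\]
\end{theorem}

The proof occupies this section. It is built around the identity
\begin{equation}\label{eq:var}
\sum_{n\ge0}T_n(2n-m)=\E[(X+1)(X-m)]=\Var X .
\end{equation}
If $\gamma_n/T_n$ were nondecreasing, \eqref{eq:var} would give the theorem. This
monotonicity can fail near zero. We remove the part of $\gamma$ responsible for
the failure and then account for its effect on the mean.

Let $K$ be the largest $n\ge1$ with $x_n\le1$, and let $K=0$ if there is none.
For $j\ge K$, let $Y_j$ have the law of $X-j$ given $X\ge j$, with mean $\delta_j$
and variance $\sigma_j^2$. The probability mass function of $Y_j$ is
nonincreasing, and $m\le j+\delta_j$.

\subsection{Two moment inequalities}

\begin{proposition}\label{prop:geo}
If $B$ is geometric on $\{0,1,\dots\}$, with any parameter, then
\[
\E[B(c-B)_+]\le\tfrac16(c^2-1)_+,\qquad c\ge0 .
\]
\end{proposition}

\begin{proof}
The left side equals $\int_0^c\E[B;B\le t]\,dt$, and the integrand vanishes for
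$t<1$. It therefore suffices to show that $\E[B;B\le n]\le n/3$ for integers
$n\ge1$.

Maximizing over the parameter gives $j\,\PP(B=j)\le(j/(j+1))^{j+1}$. This bound
increases with $j$. It equals $1/4$ for $j=1$, is below $0.3$ for $j=2$, and is
below $0.35$ for $j\le8$. That settles $n=1$, and for $2\le n\le8$ it gives
$\E[B;B\le n]\le0.35n-0.15\le n/3$.

For $n\ge9$, write $B=\lfloor Z\rfloor$ with $Z$ exponential. Then
\[
\E[B;B\le n]\le\E[Z;Z<n+1]\le(n+1)\max_{s>0}\frac{1-(1+s)e^{-s}}{s}.
\]
The maximum is attained at the unique positive root of $e^s=1+s+s^2$, and it
equals $1/(1+s+1/s)$. Since $e^{1.77}<5.88<1+1.77+1.77^2$, the root exceeds
$1.77$. Hence the maximum is below $0.3$, and $0.3(n+1)\le n/3$.
\end{proof}

\begin{proposition}\label{prop:dec}
Let $Y$ have a nonincreasing probability mass function on $\{0,1,\dots\}$, mean
$\delta$ and finite variance $\sigma^2$. Then
\[
\sigma^2\ge\tfrac13\delta(\delta+1),\qquad
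V:=\E[(Y-\delta)_+^2]+\tfrac12\E[(\delta-Y)_+^2]\ge\tfrac14\delta(\delta+1).
\]
\end{proposition}

\begin{proof}
There is a random integer $N$ such that, given $N$, the variable $Y$ is uniform
on $\{0,\dots,N\}$. Then $\E[N]=2\delta$ and
\[
\sigma^2=\tfrac16\E[N(2N+1)]-\delta^2=\tfrac13\delta(\delta+1)+\tfrac13\Var N .
\]
Write $Y-\delta=U+\xi$, with $U=Y-N/2$ and $\xi=N/2-\delta$. The derivative of
$t|t|$ is $2$-Lipschitz, so
\[
(Y-\delta)|Y-\delta|\ge U|U|+2\xi|U|-\xi^2 .
\]
The first term has mean zero by symmetry. The conditional mean of $|U|$ given $N$
lies in $[N/4,(N+1)/4]$, so it is nondecreasing in $N$, and $\E[\xi|U|]\ge0$.
Finally, $\E[\xi^2]=\frac14\Var N$. Therefore
\[
V=\tfrac34\sigma^2+\tfrac14\E\bigl[(Y-\delta)|Y-\delta|\bigr]
\ge\tfrac14\delta(\delta+1)+\bigl(\tfrac14-\tfrac1{16}\bigr)\Var N .\qedhere
\]
\end{proof}

\subsection{Removing the boundary layer}
Define $b_r=0$ for $r\le K$. For $r>K$, where $v_r>0$, define
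\[
b_r(n)=v_r\,\beta_r^{\,r-1}\,\PP(n<B_r\le r),\qquad n\ge0 .
\]
Put $u_r=p_r-b_r$, $b=\sum_r\gamma_rb_r$ and $u=\sum_r\gamma_ru_r$. Thus
$\gamma=u+b$.

\begin{proposition}\label{prop:mono}
We have $0\le b_r\le p_r$, and $u(n)/T_n$ is nondecreasing in $n\ge0$. For every
$J\subseteq\{0,\dots,K\}$, the sequence
\[
\frac1{T_n}\Bigl(u(n)-\sum_{r\in J}\gamma_rp_r(n)\Bigr)
\]
is nondecreasing in $n\ge K$.
\end{proposition}

\begin{proof}
Fix $r$ and drop it from $\alpha,\beta,v,A,B$. With $M=(r-A)_+$,
Proposition~\ref{prop:kernel} gives
\[
p_r(n)=\alpha p_r(n-1)+(1-\alpha)\PP(M=n),\qquad p_r(-1)=0 .
\]
Thus $p_r(n+1)=\alpha p_r(n)$ for $n\ge r$. For $1\le n<r$ we have
$\PP(M=n)\le\PP(M=n+1)$, and so $\nabla p_r(n)\le\alpha\nabla p_r(n-1)$. If
$r\ge1$, then $p_r(0)=(1-\alpha)\beta^r$ and
\[
\nabla p_r(0)=(1-\alpha)\beta^{r-1}\bigl[\beta-\alpha-(1-\alpha)(1-\beta)\bigr]
\le(1-\alpha)\beta^{r-1}v\alpha .
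\]
It follows that
\[
\nabla p_r(n)\le v\beta^{r-1}\PP(B=n+1),\qquad 0\le n<r .
\]
The right side equals $\nabla b_r(n)$ if $r>K$, and is nonpositive if $r\le K$.
Also $b_r(n)=0$ for $n\ge r$. Hence $\nabla u_r(n)\le0$ for $n<r$ and
$\nabla u_r(n)\ge0$ for $n\ge r$. Because the profile is nondecreasing,
\begin{equation}\label{eq:sign}
(x_n-x_r)\nabla u_r(n)\ge0,\qquad n\ge0 .
\end{equation}
For $r>K$ we have $b_r(0)\le\beta^{r-1}(\beta-\alpha)\le p_r(0)$. Since $u_r$ is
nondecreasing on $\{0,\dots,r\}$, this proves $u_r\ge0$.

Next, $x_r\nabla b_r(n)\le\nabla b_r(n-1)$ for all $n\ge1$. Indeed, the left side
equals $\beta\nabla b_r(n-1)$ if $n<r$, and vanishes otherwise. Combining this
with \eqref{eq:res} and \eqref{eq:sign} gives
\begin{equation}\label{eq:key}
x_n\nabla u_r(n)-\nabla u_r(n-1)\ge\frac{\1_{\{n=r\}}-p_r(n)}{L},\qquad n\ge1 .
\end{equation}

Let $\tilde u=\sum_{r\notin J}\gamma_ru_r$. Multiply \eqref{eq:key} by $\gamma_r$
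and sum over $r\notin J$. As $\sum_r\gamma_rp_r(n)=\gamma_n$, we get
\[
\nabla\tilde u(n-1)\le x_n\nabla\tilde u(n),\qquad n\ge1,\ n\notin J .
\]
Let $n\ge K$, or let $n\ge0$ if $J$ is empty. Iterating and using
$\pi_n=x_{n+1}\cdots x_k\pi_k$, we find
$\pi_k\nabla\tilde u(n)\le\pi_n\nabla\tilde u(k)$ for all $k\ge n$. Summing over
$k\ge n$ gives $T_n\nabla\tilde u(n)\le\pi_n\tilde u(n)$. This is the same as
$\tilde u(n)/T_n\le\tilde u(n+1)/T_{n+1}$.
\end{proof}

\subsection{The cost of the boundary layer}
We charge the boundary layer to the observations that produce it. Put
\[
D_r=\sum_nb_r(n)(m-n),\qquad W(n)=2n-m-D_n .
\]
Then $D_r=0$ for $r\le K$, and
\begin{equation}\label{eq:D}
D_r=v_r\,\beta_r^{\,r-1}\,\E\bigl[B_r\bigl(m+\tfrac12-\tfrac12B_r\bigr);\,B_r\le r\bigr],
\qquad r>K .
\end{equation}

\begin{proposition}\label{prop:cost}
We have $W(n)\ge\max\{n-m,\,2(n-m)\}$ and
\begin{equation}\label{eq:reduce}
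2\,\E[Q]-m\ge\sum_nu(n)W(n).
\end{equation}
Moreover, for every $j\ge K$,
\begin{equation}\label{eq:tail}
D_r\le j+v_r\sigma_j^2\quad(r>j),\qquad\sum_{n>j}T_nW(n)\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Since $b_r\le p_r$, we have $D_r\le m$. We claim that also $D_r\le r$. Let $r>K$.
By \eqref{eq:vT}, $v_rT_k\le\pi_{k-1}$ for $k\ge r$, so
\[
m\le r-1+\sum_{k\ge r}T_k\le r-1+1/v_r .
\]
By \eqref{eq:roots}, $v_r\E[B_r]=(\beta_r-\alpha_r)/(1-\alpha_r)\le1$. Hence
$b_r(n)\le v_r\PP(B_r>n)\le\PP(B_r=n)$, and
\[
D_r\le\sum_{n<r}b_r(n)(r-1-n)+\frac1{v_r}\sum_nb_r(n)
\le\E[(r-1-B_r)_+]+\E[B_r;B_r\le r]\le r .
\]
This proves the bound on $W$. All the sums below converge absolutely, because
$|D_n|\le m+n$. Using $\gamma=u+b$ and $\sum_r\gamma_rD_r=\sum_nb(n)(m-n)$,
\[
2\,\E[Q]-m=\sum_n\gamma_nW(n)+\sum_r\gamma_rD_r
=\sum_nu(n)W(n)+\sum_nb(n)(n-D_n).
\]
The last sum is nonnegative, which gives \eqref{eq:reduce}.

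Now let $r>j\ge K$. From $m\le j+\delta_j$ and Propositions \ref{prop:geo} and
\ref{prop:dec},
\[
D_r\le j+\tfrac12v_r\E[B_r(2\delta_j+1-B_r)_+]
\le j+\tfrac13v_r\delta_j(\delta_j+1)\le j+v_r\sigma_j^2 .
\]
Thus $W(n)\ge2(n-j)-\delta_j-v_n\sigma_j^2$ for $n>j$. By \eqref{eq:vT},
$\sum_{n>j}v_nT_n\le T_j$. Therefore
\[
\sum_{n>j}T_nW(n)\ge T_j\bigl(\E[Y_j(Y_j+1)]-\delta_j^2-\sigma_j^2\bigr)
=T_j\delta_j\ge0 .\qedhere
\]
\end{proof}

When $K\ge1$ we need a finer bound on the total cost. Write $Y,\delta,\sigma^2$
for $Y_K,\delta_K,\sigma_K^2$, define $V$ from $Y$ as in
Proposition~\ref{prop:dec}, and put $w=\theta^{2K+2}$.

\begin{proposition}\label{prop:total}
If $K\ge1$, then
\[
\sum_{n\ge0}T_nW(n)\ge T_K(1-w)\bigl(V-e^{-3/4}L\bigr).
\]
\end{proposition}

\begin{proof}
Let $r=n+1$ with $n\ge K$, and write $\beta,B$ for $\beta_r,B_r$. Put
\[
y=(K+\delta-n)_+,\qquad h=\frac{wK}{1-w}.
\]
Then $m\le K+\delta\le w\delta+(1-w)(n+h+y)$. Hence
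\begin{multline*}
B\bigl(m+\tfrac12-\tfrac12B\bigr)\le\tfrac12wB(2\delta+1-B)_+\\
+(1-w)\Bigl[(n+\tfrac12)B+\tfrac12B(2h+2y-B)_+\Bigr].
\end{multline*}
By \eqref{eq:D}, \eqref{eq:roots} and Propositions \ref{prop:geo} and
\ref{prop:dec},
\[
\frac{D_r}{v_r}\le w\sigma^2
+(1-w)\beta^n\Bigl[(n+\tfrac12)L(1-\beta)+\tfrac13(h+y)^2\Bigr].
\]
We have $\frac13(h+y)^2\le h^2+\frac12y^2$. Bernoulli's inequality gives
$h\le1/(\theta^{-2}-1)$. Since $\beta\ge\theta$,
\[
h^2\le\frac{L\theta^3}{(1+\theta)^2}\le\frac{L\beta}{4}.
\]
Maximizing over $\beta$,
\[
\beta^n\Bigl[(n+\tfrac12)(1-\beta)+\tfrac14\beta\Bigr]
\le\Bigl(1-\frac1{2n+2}\Bigr)^{n+1}\Bigl(1+\frac1{4n}\Bigr)^{-n}\le e^{-3/4}.
\]
For the last step, the logarithm of the middle expression is at most
$-\frac12-\frac1{8(n+1)}-\frac14+\frac1{32n}$, and $n\ge1$. We conclude that
\[
D_{n+1}\le v_{n+1}\Bigl[w\sigma^2+(1-w)\bigl(e^{-3/4}L+\tfrac12(K+\delta-n)_+^2\bigr)\Bigr].
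\]
Multiply by $T_{n+1}$, use \eqref{eq:vT}, and sum over $n\ge K$:
\[
\sum_rT_rD_r\le T_K\Bigl[w\sigma^2+(1-w)\bigl(e^{-3/4}L+\tfrac12\E[(\delta-Y)_+^2]\bigr)\Bigr].
\]
Subtract this from \eqref{eq:var}. Since $\Var X\ge T_K\sigma^2$ and
$\sigma^2-\frac12\E[(\delta-Y)_+^2]=V$, the result follows.
\end{proof}

\subsection{The overshoot}
Proposition~\ref{prop:total} is enough when control is frequent. When it is not,
an outdated low speed carries the queue far above $K$, and we must take credit for
this. Continue to assume $K\ge1$. Let $B^*$ be geometric with
$\PP(B^*\ge j)=\theta^j$, and put
\[
F=\E[(B^*-\delta)_+^2].
\]
Let $p_r^*$ be the law in Proposition~\ref{prop:kernel} with $x_r$ replaced by
$1$. Summing a geometric series gives
\[
p_r^*(K)=\frac{1-\theta}{1+\theta}\bigl(\theta^{K-r}+\theta^{K+r+1}\bigr),\qquad r\le K .
\]
Define $\Gamma(r)=p_r^*(K)(F-V)_+$ for $r\le K$, and $\Gamma(r)=0$ for $r>K$. Then
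$\Gamma$ is nondecreasing on $\{0,\dots,K\}$, and
\begin{equation}\label{eq:Gamma}
\sum_nT_n\Gamma(n)\ge T_K(1-w)\frac{(F-V)_+}{1+\theta}.
\end{equation}

\begin{proposition}\label{prop:over}
If $K\ge1$, there is a sequence $0\le u'\le u$ such that $u'(n)/T_n$ is
nondecreasing and
\[
2\,\E[Q]-m\ge\sum_nu'(n)\bigl(W(n)+\Gamma(n)\bigr).
\]
\end{proposition}

\begin{proof}
If $F\le V$, take $u'=u$ and use \eqref{eq:reduce}. Assume that $F>V$, and let
$t_j=\PP(Y\ge j)=T_{K+j}/T_K$. For $r\le K$ we have $p_r(K+j)=p_r(K)\alpha_r^j$.
Define $\omega_r(n)=0$ for $n<K$, and
\[
\omega_r(K+j)=p_r(K)\,(\alpha_r^j-t_j)_+,\qquad j\ge0 .
\]
Put $u'=u-\sum_{r\le K}\gamma_r\omega_r$, which agrees with $u$ on
$\{0,\dots,K\}$.

For $n\ge K$,
\[
\frac{\omega_r(n)}{T_n}=\Bigl(\frac{p_r(n)}{T_n}-\frac{p_r(K)}{T_K}\Bigr)_+ .
\]
So the increment of $\omega_r/T$ from $n$ to $n+1$ is at most the positive part of
the increment of $p_r/T$. Apply Proposition~\ref{prop:mono}, with $J$ the set of
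$r\le K$ for which the latter increment is positive. It shows that $u'/T$ does not
decrease from $n$ to $n+1$. Thus $u'/T$ is nondecreasing, and in particular
$u'\ge0$.

We next show that $\sum_n\omega_r(n)W(n)\ge\Gamma(r)$ for $r\le K$. Let
$\phi(j)=(j-\delta)_+^2-(j-1-\delta)_+^2$. By Proposition~\ref{prop:cost} and
$m\le K+\delta$,
\[
W(K+j)\ge2(j-\delta)\ge\phi(j)\ge0\quad(j>\delta),\qquad
W(K+j)\ge j-\delta\quad(j\le\delta).
\]
Consequently
\begin{align*}
\sum_{j\ge0}(\alpha_r^j-t_j)_+W(K+j)
&\ge\sum_{j>\delta}(\alpha_r^j-t_j)\phi(j)-\sum_{j\le\delta}(1-t_j)(\delta-j)\\
&\ge\E[(B_r-\delta)_+^2]-\E[(Y-\delta)_+^2]-\tfrac12\E[(\delta-Y)_+^2].
\end{align*}
The last step uses $\sum_{i\ge1}(y-i)_+\le y_+^2/2$ with $y=\delta-Y$. Now
$p_r(K)=\sum_{n>K}p_r(n)/\E[B_r]$ and
$\E[(B_r-\delta)_+^2]=\E[B_r]\,\E[\phi(B_r+1)]$. Therefore
\[
\sum_n\omega_r(n)W(n)\ge
\Bigl(\sum_{n>K}p_r(n)\Bigr)\Bigl(\E[\phi(B_r+1)]-\frac{V}{\E[B_r]}\Bigr).
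\]
Both factors are nonincreasing in $x_r$, by Proposition~\ref{prop:kernel} and
because $\phi$ is nondecreasing. At $x_r=1$ both are positive and their product is
$\Gamma(r)$. Since $x_r\le1$, the claim follows.

Finally, by \eqref{eq:reduce} and $\gamma_r\ge u'(r)$,
\[
2\,\E[Q]-m\ge\sum_nu'(n)W(n)+\sum_{r\le K}\gamma_r\Gamma(r)
\ge\sum_nu'(n)\bigl(W(n)+\Gamma(n)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
If $K=0$, set $\Gamma=0$ and $u'=u$. The conclusion of
Proposition~\ref{prop:over} then holds by Propositions \ref{prop:mono} and
\ref{prop:cost}. In all cases $u'$ is a nonnegative combination of the sequences
$T_n\1_{\{n\ge k\}}$. So it suffices to prove that
\[
I(k):=\sum_{n\ge k}T_n\bigl(W(n)+\Gamma(n)\bigr)\ge0,\qquad k\ge0 .
\]
For $k>K$ this is \eqref{eq:tail}. On $\{0,\dots,K\}$ the function
$W(n)+\Gamma(n)=2n-m+\Gamma(n)$ is increasing, so
$I(k)\ge\min\{I(0),I(K+1)\}$ for $k\le K$. It remains to show that $I(0)\ge0$.

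If $K=0$, then \eqref{eq:var}, \eqref{eq:tail} with $j=0$, and \eqref{eq:vT} give
\[
I(0)=\Var X-\sum_{r\ge1}T_rD_r\ge\sigma_0^2-\sigma_0^2\sum_{r\ge1}\pi_{r-1}=0 .
\]

Let $K\ge1$. By Proposition~\ref{prop:total} and \eqref{eq:Gamma}, it is enough to
show that
\begin{equation}\label{eq:final}
V+\frac{(F-V)_+}{1+\theta}\ge e^{-3/4}L .
\end{equation}
This is clear if $V\ge L/2$, so assume $V<L/2$. The left side of \eqref{eq:final}
is at least $(F+\theta V)/(1+\theta)$, and we bound the two terms separately.

Put $a=\theta/(1-\theta)$, so that $L=a(a+1)$. By Proposition~\ref{prop:dec},
\[
\delta(\delta+1)\le4V<2a(a+1),
\]
and hence $\delta\le2a$. This is equivalent to
$(1+\theta)\delta\le2\theta(\delta+1)$. Therefore
\[
\frac{\theta V}{1+\theta}\ge\frac{\theta\,\delta(\delta+1)}{4(1+\theta)}\ge\frac{\delta^2}{8}.
\]

Next, let $F(t)=\E[(B^*-t)_+^2]$ for $t\ge0$, so that $F=F(\delta)$ and
$F(0)=L(1+\theta)$. Given $B^*>t$, the variable $B^*-t$ has variance $L$, by lack
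of memory. If $c$ denotes its conditional mean, then
\[
-\frac{F'(t)}{F(t)}=\frac{2c}{L+c^2}\le\frac1{\sqrt L}.
\]
Thus $F/(1+\theta)\ge Le^{-z}$, where $z=\delta/\sqrt L$.

The left side of \eqref{eq:final} is therefore at least $L(e^{-z}+z^2/8)$. The
tangent to $e^{-z}$ at $z=1.2$, together with $e^{-1.2}>0.3$, gives
\[
e^{-z}+\frac{z^2}{8}\ge0.3\,(2.2-z)+\frac{z^2}{8}\ge0.48>e^{-3/4}.
\]
This proves \eqref{eq:final} and the theorem. \qed

\section{Poisson controller with two speeds}
\label{sec:two}

We now show that the constant in Theorem~\ref{thm:main} cannot be increased. Fix
an integer $k\ge1$ and $\bar s>\lambda/\mu$, and let
\begin{equation}\label{eq:two}
s_r=0\quad(r<k),\qquad s_r=\bar s\quad(r\ge k).
\end{equation}
Put $x=\mu\bar s/\lambda$. Under continuous control, $X-(k-1)$ is geometric, and
\[
\E[X]=k-1+\frac1{x-1}.
\]

\begin{proposition}\label{prop:two}
For the profile \eqref{eq:two}, with $\lambda,\mu,\nu$ and $k$ fixed,
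\[
\lim_{\bar s\to\infty}\E[Q]=\frac{k-1}{2}+\frac{L(L+1)}{k+2L}.
\]
With $\lambda,\mu,k$ and $\bar s$ fixed, $\liminf_{\nu\to\infty}\E[Q]\ge k-1$.
\end{proposition}

\begin{proof}
By \eqref{eq:stat}, $\gamma_{n-1}=x\,\PP(Q=n,R\ge k)$ for $n\ge1$. Hence
\begin{equation}\label{eq:high}
\PP(Q\ge1,R\ge k)=\frac1x,\qquad\E[Q;R\ge k]=\frac{\E[Q]+1}{x}.
\end{equation}
Let $\ell_n=\PP(Q=n,R<k)$ and $H=\PP(Q<k\le R)$. Balancing the flows into and out
of $\{Q\le n,R<k\}$ gives
\[
L\ell_n=\PP(Q\le n,R\ge k),\qquad n<k .
\]
So $L\ell_{k-1}=H$, and $|L\ell_n-H|\le1/x$ for all $n<k$. For $n\ge k$ the balance
equations read $\ell_n=\ell_{n-1}L/(1+L)$. These states therefore have total mass
$H$, and the conditional mean of $Q$ on them is $k+L$.

Let $x\to\infty$. By \eqref{eq:high}, $\PP(R\ge k)-H\to0$. Normalization then gives
$kH/L+2H\to1$, that is, $H\to L/(k+2L)$. Using \eqref{eq:high} once more,
\[
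\Bigl(1-\frac1x\Bigr)\E[Q]=\sum_{n<k}n\ell_n+H(k+L)+\frac1x
\ \longrightarrow\ \frac{k(k-1)/2+L(k+L)}{k+2L}.
\]
This is the stated limit.

For the second claim, note that $H=L\ell_{k-1}\le L$. So
$\gamma_{n-1}\le xH\le xL$ for $1\le n<k$, and $\PP(Q<k-1)\to0$ as $L\to0$.
\end{proof}

Taking first $k$ and then $\bar s$ large gives the following.

\begin{corollary}\label{cor:sharp}
For all $\lambda,\mu,\nu_0>0$ and $\varepsilon>0$, there is a profile of the form
\eqref{eq:two} for which the mean queue length at control rate $\nu_0$ is less than
$(\frac12+\varepsilon)\E[X]$. The profile can be chosen so that this mean is also
less than $\frac12+\varepsilon$ times the mean at every sufficiently large control
rate.
\end{corollary}

\begin{remark}
Monotonicity of the profile cannot be dropped from Theorem~\ref{thm:main}. Take
$s_r=s>\lambda/\mu$ for $r\ge1$ and let $s_0\to\infty$. The law of $X$ does not
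depend on $s_0$. From state $0$, the chain of observations moves to a geometric
level with parameter $\alpha_0\to0$. From a level $n\ge1$, the expected sum of the
observations before the return to $0$ is $O(n^2)$, independently of $s_0$. Hence
$\E[Q]\to0$.
\end{remark}

\section{Discussion}

The results indicate when continuous control is a safe benchmark for choosing a
monitoring rate. For a concave profile, no finite rate gives a shorter mean queue
than continuous control. For a profile with a sharp threshold, slower monitoring
can save measurements and shorten the queue at the same time. For every
nondecreasing profile the reduction relative to continuous control is at most a
factor two. By Little's law, the same statements hold for the mean sojourn time.
They concern congestion only: the profile in Corollary~\ref{cor:sharp} uses a very
high speed and may be expensive in energy.

Two questions remain. First, Proposition~\ref{prop:concave} compares each finite
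$\nu$ with continuous control, but does not compare two finite rates. We have not
proved that $\E[Q]$ decreases with $\nu$ for concave profiles, as the numerical
example in \cite{NPR} suggests. Second, the proof of Theorem~\ref{thm:main} relies
on exponential times between measurements. With periodic measurements, a
threshold could be tuned so that the queue fills during one period and stays empty
during the next. This heuristic suggests that the best constant for general
renewal measurements is at most $1/4$. We have not determined it.

\end{document}
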